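# Ordering Monte-Carlo sampling methods without reversibility

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Peskun (1973) proved that, among reversible Markov chains with a given stationary distribution, increasing the off-diagonal transition probabilities cannot increase the asymptotic variance of an average. Without reversibility this is false. We prove a comparison theorem, based on a decomposition into cycles, in which neither chain need be reversible and the less precise method may carry auxiliary variables. It contains Peskun's theorem. For finite irreducible chains it gives best possible constants for $V$, the sum of the asymptotic variance and the variance under independent sampling. On $n\geqslant 3$ states, increasing the off-diagonal probabilities while keeping the stationary distribution multiplies $V$ by at most $1/\sin^2(\pi/n)$. If the new chain is reversible, the best factor is the larger of 1 and half this number. For a given proposal matrix, an acceptance rule with $k$ memory states that satisfies a pairwise balance condition cannot reduce $V$ below $(k+1)/(2k)$ times its value under the Metropolis rule. This fraction is attained for suitable proposals.

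*Some key words:* Asymptotic variance; Cycle decomposition; Metropolis–Hastings method; Non-reversible Markov chain; Peskun ordering.

## 1. INTRODUCTION

Let $\boldsymbol\pi$ be a positive probability distribution on the states $0,1,\ldots,S$, and let $f$ be a nonconstant function with variance $\sigma^2$ under $\boldsymbol\pi$. Its mean is to be estimated by

$$\hat I=\sum_{t=1}^N f\{X(t)\}/N,$$

where $X(t)$ is a Markov chain with irreducible transition matrix $\mathbf P=\{p_{ij}\}$ and stationary distribution $\boldsymbol\pi$. We write

$$v(f,\mathbf P)=\lim_{N\to\infty}N\operatorname{var}(\hat I),\qquad V(f,\mathbf P)=v(f,\mathbf P)+\sigma^2 .$$

The chain is reversible if, for all $i$ and $j$,

$$\pi_ip_{ij}=\pi_jp_{ji}. \tag{1}$$

The notation $\mathbf P_2\leqslant\mathbf P_1$ means that the inequality holds entry by entry off the diagonal. Peskun (1973) showed that, when both matrices satisfy (1),

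$$\mathbf P_2\leqslant\mathbf P_1\quad\text{implies}\quad v(f,\mathbf P_1)\leqslant v(f,\mathbf P_2)\ \text{ for all } f. \tag{2}$$

He deduced that, for a given proposal matrix, the rule of Metropolis *et al.* (1953) is the best of the acceptance rules of Hastings (1970).

For reversible chains the subject is well understood. Caracciolo, Pelissetto & Sokal (1990) and Tierney (1998) extended (2) to Dirichlet forms and general state spaces. Mira & Geyer (1999) showed that ordering of the Dirichlet forms is also necessary; see Neal & Rosenthal (2025). Andrieu & Livingstone (2021) treated chains that are reversible up to a common involution.

The closest earlier work is that of Huang & Mao (2020). They proved (2) when only $\mathbf P_2$ is reversible, and gave counterexamples for the two remaining cases, in which only $\mathbf P_1$ or neither matrix is reversible. Exact criteria for general chains are available (Sun, Gomez & Schmidhuber, 2010; Huang & Mao, 2020, Theorem 3.2), but they involve inverting a matrix on the whole state space. Maekawa & Ito (2026) bound the advantage of a jump process over its symmetrization in terms of its entropy production and a relaxation time.

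Here we treat the case in which the less precise chain is not reversible. In §2·1 we give an explicit comparison theorem that assumes no reversibility and reduces to (2) under (1). In §2·2 we find the best constants in both of the cases for which Huang & Mao gave counterexamples. These constants depend on the length of the cycles in $\mathbf P_2$ and on the size of its departure from (1). In §2·3 we extend the optimality of the Metropolis rule to a sharp bound for pairwise balanced rules with finitely many memory states. In §2·4 we give a form of the comparison theorem for general state spaces.

Several of the tools are known. Cycle decompositions are described by Kalpazidou (2006). Cycles of bounded length give a sector condition, which allows a chain to be compared with its symmetrization (Mathieu, 2006; Komorowski, Landim & Olla, 2012). The existence of some finite constant in §2·2 therefore follows from known arguments. The quantity $\cot(\pi/n)$ also occurs in bounds on complex eigenvalues (Kellogg & Stephens, 1978) and on the asymmetry of cross-correlations (Ohga, Ito & Kolchinsky, 2023).

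## 2. COMPARISON BY MEANS OF CYCLES

### 2·1. *The asymptotic variance and the cycle form*

We take $f$ to have mean zero. To allow for auxiliary variables we make the following definition.

DEFINITION 2·1·1. *A sampler is an irreducible transition matrix $\mathbf T$ on a finite set $\Omega$, with stationary distribution $\mu$, together with a map $x:\Omega\to\{0,\ldots,S\}$ that carries $\mu$ to $\boldsymbol\pi$. Its output is $X(t)=x\{Z(t)\}$, where $Z(t)$ is the chain determined by $\mathbf T$.*

An ordinary chain is the case in which $x$ is the identity. In general the output need not be a Markov chain. We define $v(f,\mathbf T)$ and $V(f,\mathbf T)$ from the output as in §1. Functions of the states are regarded as functions on $\Omega$ through $x$, and $\langle\cdot,\cdot\rangle$ is the inner product weighted by $\mu$.

For a step $e=(z,z')$ and a function $g$ on $\Omega$, put

$$F(e)=\mu(z)T(z,z'),\qquad \nabla g(e)=g(z)-g(z'),\qquad \hat g(e)=\tfrac12\{g(z)+g(z')\}.$$

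We call $F$ the flow. The Dirichlet form is

$$\mathcal E_T(g,h)=\tfrac12\sum_eF(e)\nabla g(e)\nabla h(e),\qquad \mathcal E_T(g)=\mathcal E_T(g,g)=\langle g,(\mathbf I-\mathbf T)g\rangle .$$

The variance formula of Kemeny & Snell (1969, p. 84) may be written

$$V(f,\mathbf T)=2\langle f,G\rangle=2\mathcal E_T(G),\qquad\text{where }(\mathbf I-\mathbf T)G=f. \tag{3}$$

In §2·3 we shall meet an irreducible matrix $\mathbf P$ with unit row sums, nonnegative off-diagonal entries and $\boldsymbol\pi\mathbf P=\boldsymbol\pi$, whose diagonal entries may be negative. Since $\mathbf P-\mathbf I$ generates an irreducible chain in continuous time, the equation $(\mathbf I-\mathbf P)G=f$ is still soluble. For such a matrix we take (3) as the definition of $V$, and put $v=V-\sigma^2$.

A cycle $c$ is a cyclically ordered list of $|c|\geqslant1$ distinct points of $\Omega$. Its steps lead from each point to the next. We call it long if $|c|\geqslant3$. The flow into each point equals the flow out, and so there are cycles and positive weights with

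$$F(e)=\sum_{c\,\ni\, e}w_c. \tag{4}$$

To find them, follow steps of positive flow until a point is repeated, subtract the largest possible multiple of the resulting cycle, and continue.

For $e=(z,z')$ with $z\ne z'$, let $b_e=F(z,z')+F(z',z)$. When $b_e>0$, let $\delta_e\in[0,1]$ be the proportion of $b_e$ carried by long cycles. We call a decomposition reduced if every cycle $(z,z')$ of length two has weight $\min\{F(z,z'),F(z',z)\}$. Its long cycles then decompose the net flow $\max\{F(z,z')-F(z',z),0\}$, and

$$\delta_e=|F(z,z')-F(z',z)|/b_e .$$

DEFINITION 2·1·2. *The cycle form of $\mathbf T$, for a given decomposition* (4), *is*

$$\mathcal C_T(g)=\mathcal E_T(g)+2\sum_{|c|\geqslant3}w_c\,\min_{m\in\mathbb R}\sum_{e\in c}\delta_e\{\hat g(e)-m\}^2 .$$

For a reversible chain the reduced decomposition has no long cycles, and $\mathcal C_T=\mathcal E_T$.

THEOREM 2·1·1. *Let $\mathbf T$ be a sampler with any decomposition* (4). *Let $\mathbf P$ be an irreducible transition matrix with stationary distribution $\boldsymbol\pi$, negative diagonal entries being allowed. If*

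$$\mathcal C_T(g)\leqslant\kappa\,\mathcal E_P(g) \tag{5}$$

*for every function $g$ on the states $0,\ldots,S$, then $V(f,\mathbf P)\leqslant\kappa V(f,\mathbf T)$ for every $f$.*

*Proof.* For $e=(z,z')$ we have $g(z)=\hat g(e)+\frac12\nabla g(e)$. Hence, for any $g$ and $h$,

$$\langle g,(\mathbf I-\mathbf T)h\rangle=\mathcal E_T(g,h)+\mathcal A(g,h),\qquad \mathcal A(g,h)=\sum_eF(e)\hat g(e)\nabla h(e). \tag{6}$$

Taking $h=g$ shows that $\mathcal A(g,g)=0$.

The sum of $\nabla h$ round a cycle is zero, and $\hat g$ is constant on a cycle of length one or two. Thus, for arbitrary constants $m_c$,

$$\mathcal A(g,h)=\sum_{|c|\geqslant3}w_c\sum_{e\in c}\{\hat g(e)-m_c\}\nabla h(e).$$

The long cycles that step between two given points have total weight $\delta_eb_e$. Therefore

$$\sum_{|c|\geqslant3}w_c\sum_{e\in c}\{\nabla h(e)\}^2/\delta_e\leqslant2\mathcal E_T(h).$$

Take the $m_c$ to be the minimizers in Definition 2·1·2. The Cauchy–Schwarz inequality gives

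$$\mathcal A(g,h)^2\leqslant\{\mathcal C_T(g)-\mathcal E_T(g)\}\,\mathcal E_T(h). \tag{7}$$

Now let $(\mathbf I-\mathbf P)g=f$ and $(\mathbf I-\mathbf T)G=f$. Since $g$ is nonconstant and $\mathbf T$ is irreducible, $\mathcal E_T(g)>0$. We may therefore write $G=\lambda g+h$ with $\mathcal E_T(g,h)=0$. By (6), (7) and a second use of the Cauchy–Schwarz inequality,

$$\begin{aligned}\langle f,g\rangle^2&=\{\lambda\mathcal E_T(g)+\mathcal A(g,h)\}^2\\&\leqslant\mathcal C_T(g)\{\lambda^2\mathcal E_T(g)+\mathcal E_T(h)\}=\mathcal C_T(g)\,\mathcal E_T(G).\end{aligned}$$

By (3), $\langle f,g\rangle=\mathcal E_P(g)=\frac12V(f,\mathbf P)>0$ and $\mathcal E_T(G)=\frac12V(f,\mathbf T)$. The result follows from (5). ∎

Condition (5) can be secured by comparing individual entries. Let $\bar g_c$ be the average of $g$ over the points of $c$, and let $\nu_c(i)$ be the number of points $z$ of $c$ with $x(z)=i$. Expanding the squares gives

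$$\sum_{e\in c}\{\hat g(e)-\bar g_c\}^2+\tfrac14\sum_{e\in c}\{\nabla g(e)\}^2=\sum_{z\in c}\{g(z)-\bar g_c\}^2. \tag{8}$$

COROLLARY 2·1·1. *With $\mathbf T$ and $\mathbf P$ as in Theorem* 2·1·1, *suppose that*

$$\tfrac12(\pi_ip_{ij}+\pi_jp_{ji})\ \geqslant\ \sum_c\frac{2w_c\,\nu_c(i)\,\nu_c(j)}{|c|}\qquad(i\ne j). \tag{9}$$

*Then $v(f,\mathbf P)\leqslant v(f,\mathbf T)$ for every $f$.*

*Proof.* Take $m=\bar g_c$ in Definition 2·1·2 and use $\delta_e\leqslant1$. By (4) and (8),

$$\mathcal C_T(g)\leqslant2\sum_cw_c\sum_{z\in c}\{g(z)-\bar g_c\}^2=\sum_{i<j}\sum_c\frac{2w_c\nu_c(i)\nu_c(j)}{|c|}\{g(i)-g(j)\}^2 .$$

By (9) this is at most $\mathcal E_P(g)$, so that (5) holds with $\kappa=1$. ∎

If $\mathbf T=\mathbf P_2$ is reversible and its decomposition is reduced, the right-hand side of (9) is its flow from $i$ to $j$. We recover (2), together with Huang & Mao's extension for finite chains. Condition (9) also suggests why (2) fails in general: a long cycle contributes to every pair of states on it, whether or not they are adjacent.

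The cycle form is exact on a ring. Suppose that $\mathbf T$ is an ordinary chain that moves only between neighbours on a ring, as does every chain on three states, and use the reduced decomposition. Then, for reversible $\mathbf P$, condition (5) is also necessary for the conclusion of Theorem 2·1·1.

To see this, fix a nonconstant $g$. There is at most one long cycle, namely the ring in one of its two directions. If there is none, put $h=0$. Otherwise define $h$ by $\nabla h(e)=2\delta_e\{\hat g(e)-m\}$ along that cycle, where $m$ is the minimizer in Definition 2·1·2; these increments sum to zero. In both cases $\mathcal E_T(h,u)=\mathcal A(g,u)$ for every $u$. In particular $\mathcal E_T(h,g)=0$ and $\mathcal E_T(h)=\mathcal C_T(g)-\mathcal E_T(g)$. For $f=(\mathbf I-\mathbf T)(g+h)$, equations (3) and (6) now give

$$\langle f,g\rangle=\mathcal C_T(g)=\tfrac12V(f,\mathbf T).$$

Since $\mathbf P$ is reversible, the Cauchy–Schwarz inequality for $\mathcal E_P$ gives $\langle f,g\rangle^2\leqslant\frac12V(f,\mathbf P)\,\mathcal E_P(g)$. Thus $V(f,\mathbf P)\leqslant\kappa V(f,\mathbf T)$ implies (5) for this $g$.

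### 2·2. *The best constants for the off-diagonal ordering*

We return to the hypothesis $\mathbf P_2\leqslant\mathbf P_1$. Here both are irreducible transition matrices on the states $0,\ldots,S$, with stationary distribution $\boldsymbol\pi$.

DEFINITION 2·2·1. *Let $n\geqslant3$ and $0\leqslant\delta\leqslant1$. A matrix $\mathbf P$ is of type $(n,\delta)$ if its net flow can be decomposed into cycles of length at most $n$ and, for all $i$ and $j$,*

$$|\pi_ip_{ij}-\pi_jp_{ji}|\leqslant\delta(\pi_ip_{ij}+\pi_jp_{ji}).$$

Every chain on at most $n$ states is of type $(n,1)$, and a reversible chain is of every type. The definition itself places no bound on the number of states.

THEOREM 2·2·1. *Let $\mathbf P_2$ be of type $(n,\delta)$, let $\mathbf P_2\leqslant\mathbf P_1$, and put*

$$K=1+\delta^2\cot^2(\pi/n).$$

(i) *For every $f$, $\ V(f,\mathbf P_1)\leqslant K\,V(f,\mathbf P_2)$.*

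(ii) *If $\mathbf P_1$ is reversible, $K$ may be replaced by $\max\{1,K/(1+\delta)\}$.*

*For every $n$ and $\delta$ both constants are best possible, even among chains on exactly $n$ states.*

*Proof.* Fourier expansion on a cycle of length $l\geqslant 3$ gives

$$4\sin^2(\pi/l)\sum_{z\in c}\{g(z)-\bar g_c\}^2\leqslant\sum_{e\in c}\{\nabla g(e)\}^2 .$$

For $l\leqslant n$ it follows from (8) that

$$\sum_{e\in c}\{\hat g(e)-\bar g_c\}^2\leqslant\tfrac14\cot^2(\pi/n)\sum_{e\in c}\{\nabla g(e)\}^2 .$$

Let $b_{ij}$ be the sum, and $d_{ij}$ the absolute difference, of the two flows of $\mathbf P_2$ between $i$ and $j$. Thus $d_{ij}\leqslant\delta b_{ij}$. Use a reduced decomposition with cycles of length at most $n$. Its long cycles carry total weight $d_{ij}$ between $i$ and $j$, and $\delta_e\leqslant\delta$. Hence

$$\mathcal C_{P_2}(g)\leqslant\tfrac12\sum_{i<j}\{b_{ij}+\delta\cot^2(\pi/n)\,d_{ij}\}\{g(i)-g(j)\}^2. \tag{10}$$

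The sum of the two flows of $\mathbf P_1$ between $i$ and $j$ is at least $b_{ij}$. Thus the right-hand side of (10) is at most $K\mathcal E_{P_1}(g)$, and Theorem 2·1·1 gives (i).

If $\mathbf P_1$ is reversible, each of its two flows is at least the larger flow of $\mathbf P_2$. Their sum is then at least $b_{ij}+d_{ij}$. The ratio $\{1+u\delta\cot^2(\pi/n)\}/(1+u)$ is monotone in $u\in[0,\delta]$, with values 1 and $K/(1+\delta)$ at the ends. Taking $u=d_{ij}/b_{ij}$ and applying Theorem 2·1·1 gives (ii).

To show that the constants are best possible, let $\boldsymbol\pi$ be uniform on the integers modulo $n$, and let $0<\varepsilon\leqslant\frac12$. Let $\mathbf P_2$ move from $i$ to $i\pm1$ with probabilities $\frac12\varepsilon(1\pm\delta)$, and otherwise stay at $i$. It is of type $(n,\delta)$. Put

$$\omega=2\pi/n,\qquad\xi=1-\cos\omega,\qquad\eta=\delta\sin\omega,\qquad f(i)=\cos\omega i,$$

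so that $K=1+\eta^2/\xi^2$. Obtain $\mathbf P_1$ by replacing the step that stays at $i$ with a step from $i$ to $-i$. Then $\mathbf P_1$ preserves $\boldsymbol\pi$ and $\mathbf P_2\leqslant\mathbf P_1$.

Both matrices preserve the plane with orthogonal basis $\cos\omega i$, $\sin\omega i$. In this basis $\mathbf I-\mathbf P_2$ and $\mathbf I-\mathbf P_1$ are, respectively,

$$\begin{pmatrix}\varepsilon\xi&-\varepsilon\eta\\ \varepsilon\eta&\varepsilon\xi\end{pmatrix},\qquad\begin{pmatrix}\varepsilon\xi&-\varepsilon\eta\\ \varepsilon\eta&\varepsilon\xi+2-2\varepsilon\end{pmatrix}.$$

From (3),

$$V(f,\mathbf P_2)=\frac{2\sigma^2}{\varepsilon\xi K},\qquad V(f,\mathbf P_1)=\frac{2\sigma^2}{\varepsilon\xi+\varepsilon^2\eta^2/(\varepsilon\xi+2-2\varepsilon)} .$$

The ratio $V(f,\mathbf P_1)/V(f,\mathbf P_2)$ tends to $K$ as $\varepsilon\to0$.

For (ii), let $\mathbf P_1$ instead move to each neighbour with probability $\frac12\varepsilon(1+\delta)$, and otherwise stay where it is. Then $V(f,\mathbf P_1)=2\sigma^2/\{\varepsilon(1+\delta)\xi\}$, and the ratio is exactly $K/(1+\delta)$. The ratio 1 is obtained from any reversible $\mathbf P_1=\mathbf P_2$. ∎

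By (i), a small departure from reversibility costs only a term of second order in $\delta$. By (ii), Peskun's conclusion holds unchanged, for all reversible $\mathbf P_1$ and all $\mathbf P_2\leqslant \mathbf P_1$ of type $(n,\delta)$, if and only if

$$\delta\leqslant\tan^2(\pi/n).$$

In particular, when $\mathbf P_1$ is reversible, (2) always holds on four or fewer states and can fail on five. For chains on $n\geqslant3$ states the results are as follows.

| Chain assumed reversible | Supremum of $V(f,\mathbf P_1)/V(f,\mathbf P_2)$ subject to $\mathbf P_2\leqslant\mathbf P_1$ |
|---|---|
| Both | 1 (Peskun, 1973) |
| $\mathbf P_2$ | 1 (Huang & Mao, 2020) |
| $\mathbf P_1$ | $\max[1,\ 1/\{2\sin^2(\pi/n)\}]$ |
| Neither | $1/\sin^2(\pi/n)$ |

One cannot replace $V$ by $v$ in (i), whatever the constant. Let $\mathbf P_2$ move round the cycle $0,1,2,3$, holding with probability $\frac12$ at 0 and at 2. Let $\mathbf P_1$ replace these holding steps by moves between 0 and 2. Both chains preserve $\boldsymbol\pi=(2,1,2,1)/6$. Take $f=(0,1,0,-1)$. Under $\mathbf P_2$ the partial sums are bounded, so $v(f,\mathbf P_2)=0$. Under $\mathbf P_1$ the excursion $0,1,2,0$ has positive probability and nonzero sum, so $v(f,\mathbf P_1)>0$.

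The next theorem shows that the failure of (2) is not confined to special examples.

THEOREM 2·2·2. *Suppose that all diagonal entries of $\mathbf P_2$ are positive. Then* (2) *holds for every $\mathbf P_1$ with stationary distribution $\boldsymbol\pi$ if and only if $\mathbf P_2$ is reversible.*

*Proof.* Sufficiency is contained in Corollary 2·1·1. For necessity we may assume that there are at least three states, since a chain on two states is reversible. Regard $\mathbf L=\mathbf I-\mathbf P_2$ and its adjoint $\mathbf L^*$ as invertible operators on the functions of mean zero, and put $\mathbf U=(\mathbf L^*)^{-1}\mathbf L$.

Fix $i\ne j$. For small $s>0$, transfer $s/\pi_i$ from the diagonal to the $(i,j)$th entry of $\mathbf P_2$, and $s/\pi_j$ from the diagonal to the $(j,i)$th entry. The new matrix dominates $\mathbf P_2$ and preserves $\boldsymbol\pi$. The transfer adds $s(u_i-u_j)(h_i-h_j)$ to $\langle u,\mathbf Lh\rangle$. For $f=\mathbf LG$, differentiation of the inverse in (3) gives

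$$\frac{dV}{ds}\Big|_{s=0}=-2(G_i-G_j)\{(\mathbf UG)_i-(\mathbf UG)_j\}.$$

By hypothesis this is nonpositive for all $G$ of mean zero. Two nonzero linear forms whose product is never negative are positive multiples of one another. Hence there are constants $\lambda_{ij}=\lambda_{ji}>0$ such that

$$(\mathbf UG)_i-(\mathbf UG)_j=\lambda_{ij}(G_i-G_j).$$

Adding these identities round three distinct states shows that their three constants agree. Thus all the $\lambda_{ij}$ have a common value $\lambda$, and $\mathbf L=\lambda\mathbf L^*$. Since $\langle G,\mathbf LG\rangle=\langle G,\mathbf L^*G\rangle>0$ for $G\neq0$, we have $\lambda=1$, which is (1). ∎

### 2·3. *Acceptance rules with $k$ memory states*

Let $\mathbf Q=\{q_{ij}\}$ be an irreducible proposal matrix with $q_{ij}>0$ whenever $q_{ji}>0$. For such a pair put $r_{ij}=\pi_jq_{ji}/(\pi_iq_{ij})$. The Metropolis matrix $\mathbf P^{(M)}$ has off-diagonal entries $q_{ij}\min(1,r_{ij})$.

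Hastings's rules carry nothing from one decision to the next. Neal (2020) found numerically that retaining the uniform variable used in the decision can improve precision. We now bound the gain from a memory with finitely many values.

A rule with $k$ memory states acts on pairs $(i,m)$ with $1\leqslant m\leqslant k$. At each time it

(i) draws a proposal $j$ afresh from row $i$ of $\mathbf Q$;

(ii) moves to some $(j,m')$ or $(i,m')$, with probabilities that may depend in any way on $i$, $j$ and $m$.

For $i\ne j$, the responses at $i$ to the proposal $j$, and at $j$ to the proposal $i$, together form a transition matrix $\mathbf T_{ij}$ on $\{i,j\}\times\{1,\ldots,k\}$. The response at $i$ to the proposal $i$ forms a transition matrix $\mathbf T_{ii}$ on $\{i\}\times\{1,\ldots,k\}$.

DEFINITION 2·3·1. *The rule is balanced if there is a distribution $\mu(i,m)$, with first marginal $\boldsymbol\pi$, such that each $\mathbf T_{ij}$ preserves the measure with masses $\mu(i,m)q_{ij}$ at $(i,m)$ and $\mu(j,m)q_{ji}$ at $(j,m)$.*

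Summing over the pairs shows that $\mu$ is then stationary. We assume that the chain is irreducible on the support of $\mu$, and denote the resulting sampler by $\mathbf T$.

For $k=1$, balance is exactly condition (1). For larger $k$ it does not imply reversibility. It says that $\mu$ is stationary, and remains so if the proposals between any two states are ignored with some fixed probability. Such a change leaves the ratios $r_{ij}$ unaltered.

DEFINITION 2·3·2. *Let $\alpha_k$ be the function on $[0,\infty)$ that equals $2r/(1+r)$ at the fractions $r=a/b$, with integers $0\leqslant a\leqslant k$ and $1\leqslant b\leqslant k$, is linear between consecutive fractions, and is constant for $r\geqslant k$. Let $\mathbf P^{(k)}$ have off-diagonal entries $q_{ij}\alpha_k(r_{ij})$ and unit row sums.*

Thus $\alpha_k$ interpolates twice the acceptance probability of Barker (1965), and $\alpha_1(r)=\min(1,r)$. The function $\alpha_k$ is concave and nondecreasing. It satisfies $\alpha_k(r)=r\alpha_k(1/r)$, since both sides agree at the fractions, are linear between them and are constant beyond $k$. Consequently $\mathbf P^{(k)}$ satisfies (1), although its diagonal entries may be negative. The initial slope and the final value of $\alpha_k$ both equal $2k/(k+1)$, so that

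$$\alpha_k(r)\leqslant\frac{2k}{k+1}\min(1,r). \tag{11}$$

THEOREM 2·3·1. *For every balanced rule with $k$ memory states and every $f$,*

$$V(f,\mathbf T)\ \geqslant\ V(f,\mathbf P^{(k)})\ \geqslant\ \frac{k+1}{2k}\,V(f,\mathbf P^{(M)}). \tag{12}$$

*For every $\boldsymbol\pi$ and $k$ there are a proposal matrix and a balanced rule for which both inequalities are equalities for all $f$.*

*Proof.* The flow of $\mathbf T$ is the sum of the flows contributed by the matrices $\mathbf T_{ij}$ with $i\leqslant j$. By balance, each of these has equal inflow and outflow at every point. Decompose each of them separately into cycles.

Fix $i\ne j$. Only cycles arising from $\mathbf T_{ij}$ can visit both $i$ and $j$, so we may assume $q_{ij}>0$. The points of a cycle are distinct, and hence $\nu_c(i),\nu_c(j)\leqslant k$. For the cycles arising from $\mathbf T_{ij}$ we also have

$$|c|=\nu_c(i)+\nu_c(j),\qquad\sum_cw_c\nu_c(i)=\pi_iq_{ij},\qquad\sum_cw_c\nu_c(j)=\pi_jq_{ji}.$$

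By the definition of $\alpha_k$, Jensen's inequality and monotonicity,

$$\sum_c\frac{2w_c\nu_c(i)\nu_c(j)}{|c|}=\sum_{c:\,\nu_c(i)>0}w_c\nu_c(i)\,\alpha_k\!\left\{\frac{\nu_c(j)}{\nu_c(i)}\right\}\leqslant\pi_iq_{ij}\,\alpha_k(r_{ij}).$$

Thus $\mathbf P^{(k)}$ satisfies (9), and Corollary 2·1·1 gives the first inequality in (12).

For the second, let $(\mathbf I-\mathbf P^{(M)})g=f$ and $(\mathbf I-\mathbf P^{(k)})h=f$. Since $\mathbf P^{(k)}$ satisfies (1), the Cauchy–Schwarz inequality and (11) give

$$\langle f,g\rangle^2=\mathcal E_{P^{(k)}}(g,h)^2\leqslant\frac{2k}{k+1}\,\mathcal E_{P^{(M)}}(g)\,\mathcal E_{P^{(k)}}(h).$$

The inequality follows from (3).

To obtain equality, choose $0<\rho\leqslant\min(1/k,\pi_0)$. For $i\geqslant1$ put $q_{i0}=1$ and $q_{0i}=\rho\pi_i/\pi_0$, and let $q_{00}$ complete the row. Then $r_{i0}=\rho$. At state 0 the rule accepts every proposal and sets the memory to 1. At $(i,m)$ with $i\geqslant1$, it does nothing with probability $1-k\rho$. Otherwise it moves to $(i,m+1)$ if $m<k$, and to $(0,1)$ if $m=k$.

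Take $\mu(0,1)=\pi_0$ and $\mu(i,m)=\pi_i/k$ for $i\geqslant1$. Apart from cycles of length one, the flow of $\mathbf T_{0i}$ is the cycle $(0,1),(i,1),\ldots,(i,k)$ with weight $\rho\pi_i$. The rule is therefore balanced, and it is irreducible on the support of $\mu$. Direct substitution shows that $(\mathbf I-\mathbf T)G=f$ is solved by

$$G(0,1)=0,\qquad G(i,m)=\frac{(k+1-m)f(i)}{k\rho}\quad(i\geqslant1).$$

Hence

$$V(f,\mathbf T)=\frac{k+1}{k\rho}\sum_{i=1}^S\pi_if(i)^2 .$$

For the same $\mathbf Q$, the construction with one memory state is the Metropolis rule, and the formula then has coefficient $2/\rho$. The two ends of (12) are therefore equal. ∎

For $k=1$, Theorem 2·3·1 is Peskun's result that the Metropolis rule is optimum. With one bit of memory, a balanced rule can reduce $V$ by one quarter for suitable proposals, and never by more. The extremal rule divides a holding time into $k$ equal stages. The same device gives the least variable phase-type distribution in the theorem of Aldous & Shepp (1987).

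The first inequality in (12) is also attained at every positive fraction $a/b$ of Definition 2·3·2. Take two states with $\boldsymbol\pi=(b,a)/(a+b)$ and $q_{01}=q_{10}=1$. The rule that spends $b$ steps at 0 and then $a$ steps at 1 is balanced, and has $V=\sigma^2$. The off-diagonal entries of $\mathbf P^{(k)}$ sum to 2, so that $V(f,\mathbf P^{(k)})=\sigma^2$ as well. We do not claim that the bound is attained for every $\mathbf Q$.

### 2·4. *General state spaces*

Corollary 2·1·1 rests on one property of a cycle: the two ends of a uniformly chosen step have the same distribution. This property makes sense on any measurable space.

Let $P$ and $T$ be Markov kernels with invariant probability distributions $\pi$ and $\mu$, and let the measurable map $x$ carry $\mu$ to $\pi$. Let $(Z,Z')$ be a stationary step of $T$, and put $X=x(Z)$. For $f\in L^2(\pi)$ of mean zero and $\varepsilon>0$, define

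$$V_\varepsilon(f,T)=2\langle f,\{(1+\varepsilon)\mathbf I-T\}^{-1}f\rangle ,$$

and similarly for $P$. Cesàro convergence implies Abel convergence, so $V_\varepsilon\to v+\sigma^2$ as $\varepsilon\to0$ whenever the asymptotic variance $v$ of the stationary process exists in $[0,\infty]$.

THEOREM 2·4·1. *Let $\mathcal F$ be a $\sigma$-field given which $Z$ and $Z'$ have the same conditional distribution. Suppose that $\kappa\geqslant1$ and that*

$$2E[\operatorname{var}\{g(X)\mid\mathcal F\}]\leqslant\kappa\,\mathcal E_P(g)$$

*for all $g\in L^2(\pi)$. Then $V_\varepsilon(f,P)\leqslant\kappa V_\varepsilon(f,T)$ for all $\varepsilon>0$. In particular, $V(f,P)\leqslant\kappa V(f,T)$ whenever both asymptotic variances exist.*

*Proof.* Let $\{(1+\varepsilon)\mathbf I-P\}g=f$ and $\{(1+\varepsilon)\mathbf I-T\}G=f$. Then

$$\langle f,g\rangle=\varepsilon\|g\|^2+\mathcal E_P(g),\qquad\langle f,G\rangle=\varepsilon\|G\|^2+\mathcal E_T(G).$$

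The difference $G(Z)-G(Z')$ has conditional mean zero given $\mathcal F$, and second moment $2\mathcal E_T(G)$. Therefore

$$\begin{aligned}\langle f,g\rangle&=\varepsilon\langle g,G\rangle+E\big([g(X)-E\{g(X)\mid\mathcal F\}]\{G(Z)-G(Z')\}\big)\\&\leqslant\varepsilon\|g\|\,\|G\|+\{\kappa\,\mathcal E_P(g)\,\mathcal E_T(G)\}^{1/2}\\&\leqslant\{\kappa\langle f,g\rangle\langle f,G\rangle\}^{1/2}.\end{aligned}$$

Hence $\langle f,g\rangle\leqslant\kappa\langle f,G\rangle$. ∎

If $T$ is reversible, we may take $\mathcal F$ to consist of the events symmetric in $Z$ and $Z'$. The left-hand side of the hypothesis is then $\mathcal E_T(g)$, and we recover the orderings of Tierney (1998) and Huang & Mao (2020). On a finite space, choose a cycle with probability $w_c|c|$ and then one of its steps uniformly. Taking $\mathcal F$ to be generated by the cycle gives the criterion (9).
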